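# A Fractional Power Law for Fork-Join Hot Data Download from High-Rate Codes with Identical Light-Tailed Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A request for an object in a systematic coded storage system can be forked to the systematic server and to all recovery groups. Let δ be the probability that a recovery group finishes first in an empty system. It equals 1/(r+1) for a single group of size r and 1−k/n for an (n,k) maximum distance separable (MDS) code. We ask how much such rarely useful groups contribute under load. We assume that all requests ask for one object, and that service times are i.i.d. with a continuous distribution and a finite exponential moment. As δ→0, the recovery groups raise the maximum throughput by a fraction δ^{α+o(1)}. The exponent α is the same for all codes and all such distributions. We characterize it through Brownian motion above a Brownian wall and prove 1/7 < α ≤ 1/3, but we do not obtain a closed form. For exponential service at rate μ and Poisson arrivals at any rate λ ≤ μ, we also show that the mean download time is δ^{o(1)}/(μ−λ+μδ^α). In this case the Split-Merge bound, whose throughput gain is of order δ, misses the gain by a polynomial factor.

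## I. Introduction

A systematic storage code keeps each object on its own server and also allows it to be rebuilt from *recovery groups* of other servers. An $(r,t)$-availability code provides $t$ disjoint groups of size $r$. Under Fork-Join (FJ) access, a request is sent to all of these servers. It ends when the systematic server or one whole group has answered.

Aktaş, Kadhe, Soljanin and Sprintson [1] analyzed this system with exponential service times. Their low-traffic formula shows that large groups are nearly useless in an empty system: one group of size $r$ finishes first with probability $1/(r+1)$. They also observed that under load some recovery servers *lead*, meaning that they run ahead of the oldest request. For $r=2$ and $t=1$, their high-traffic calculation shows that the group's share of completed requests rises from $1/3$ to $2/5$.

This suggests a question. *When the groups almost never finish first in an empty system, how often do they finish first in a saturated one?* Most objects of a high-rate code are in this situation. One might expect load to change the share by a constant factor, since a group must still wait for its slowest member. We show that load changes its order of magnitude.

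**Contributions and organization of the paper:** We work in the Fixed-Arrival model (FJ-FA) of [1], where all requests ask for the same object. Recovery groups may overlap and may have different sizes. Let $\delta$ be their low-traffic share.

1. For i.i.d. continuous service times with a finite exponential moment, the relative throughput gain over the systematic server alone is $\delta^{\alpha+o(1)}$ as $\delta\to0$. Here $\alpha\in(1/7,1/3]$ is an absolute constant (Theorem 1).
2. For exponential service times, we find the mean download time up to a factor $\delta^{o(1)}$ at every arrival rate up to the rate of one server (Theorem 2).
3. In the setting of Theorem 1, we find the best exponent in the tradeoff between small redundancy and the FJ throughput gain that a systematic linear code guarantees to each object (Corollary 1). Single parity checks attain it.

**Related work:** The closest results are the Split-Merge and Fast-Split-Merge bounds of [1], which builds on [2], [3]. They place the maximum throughput between $\mu/(1-\delta)$ and $(t+1)\mu$. The finer approximations in [1], [3] concern locality two.

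The $(n,k)$ FJ queue of [4] waits for any $k$ servers and has no systematic shortcut. With identical exponential servers its stability limit is $n\mu/k$; see Gao, Iravani and Perry [5], who also treat unequal servers. That gain is linear in the redundancy. Work on service rate regions [6], [7] divides requests among the groups without replicating them. This is a different access scheme, and it can sustain higher rates than FJ.

Our analysis leads to a random walk that must stay above a frozen independent walk. Mallein and Miłoś [8] proved that this probability decays with a universal exponent for a *typical* frozen walk. Like them, we use geometric time scales and compare walks with Brownian motions. The queue, however, is governed by polynomially *rare* frozen walks, and the recovery groups feed back on the frozen walk. These two features account for most of our work.

Section II gives the model and Section III treats low traffic. Section IV states the main results. Section V develops the random walk estimates, and Section VI proves the theorems.

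## II. System Model

**Data Storage Model:** Server $0$ stores the hot object. The recovery groups form a nonempty family $\mathcal R$ of nonempty subsets of $\{1,\dots,n-1\}$. For $x\in\mathbb R^n$, let
$$g(x)=\min_{R\in\mathcal R}\max_{j\in R}x_j,\qquad f(x)=\min\{x_0,g(x)\}.$$

**Content Access Model:** Each request places a copy in the first-come first-served queue of every server. It departs when server $0$, or every server of some group, has served it. Its remaining copies are then removed at no cost.

**Request Arrival and Service Models:** Requests arrive at the times $A_1<A_2<\cdots$ of a Poisson process of rate $\lambda$. Request $m$ needs time $S_{m,j}$ at server $j$. These times are independent copies of a positive random variable $S$ with mean $1/\mu$. Throughout, $S$ has a continuous distribution and $\mathbb E[e^{cS}]<\infty$ for some $c>0$.

Let $C_{m,j}$ be the time at which server $j$ would finish request $m$ if that copy were not removed. Let $F_{m,j}$ be the time at which the copy actually leaves, and $D_m$ the departure time of the request. With $F_{0,j}=D_0=0$,
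$$C_{m,j}=\max\{A_m,F_{m-1,j}\}+S_{m,j},\qquad D_m=f(C_m),\qquad F_{m,j}=\min\{C_{m,j},D_m\}.\tag{1}$$
This recursion is nondecreasing in all its inputs and commutes with time shifts. Since $F_{m,0}=f(F_m)=D_m$, it gives
$$D_m=\max\{A_m,D_{m-1}\}+S_{m,0}-V_m,\qquad V_m=(C_{m,0}-g(C_m))^+\in[0,S_{m,0}].\tag{2}$$
We call $V_m$ the *saving* of request $m$. It is positive when a recovery group finishes first. The variable $g(C_m)$ does not depend on $S_{m,0}$, so for exponential service, memorylessness gives
$$\mu\,\mathbb E[V_m]=\mathrm P\{V_m>0\}.\tag{3}$$
The download time of request $m$ is $D_m-A_m$, and $T$ denotes its steady-state version.

**Notation:** $\bar\Phi$ is the standard normal tail function. A quantity is *negligible* if it is $O(N^{-c})$ for every $c$, where $N$ is the current horizon. Constants and $o(1)$ terms may depend on the law of $S$ and on parameters fixed in a proof. They never depend on $n$ or $\mathcal R$.

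## III. Recovery Groups Under Low-Traffic Regime

The *low-traffic share* of the recovery groups is $\delta=\mathrm P\{V_1>0\}$. For exponential service, (3) shows that the mean download time in an empty system is $(1-\delta)/\mu$.

Mark each recovery server independently with probability $z$. Let $\phi(z)$ be the probability that some group has no marked server. The following lemma contains everything that the two theorems need to know about the code. Its proof uses the threshold argument of Bollobás and Thomason [9].

**Lemma 1.** *We have $\delta=\int_0^1\phi(z)\,dz$, so $\delta$ does not depend on the law of $S$. Moreover,*
$$1-z/\delta\le\phi(z)\le2^{-\lfloor z/(2\delta)\rfloor}.\tag{4}$$

*Proof.* Mark the servers $j$ with $S_{1,j}\ge S_{1,0}$. Given $S_{1,0}$, the marks are independent, and their common probability is uniformly distributed on $[0,1]$. This gives the integral.

The function $\phi$ is nonincreasing, and we set it to zero beyond $1$. A union of $i$ independent markings has density at most $iz$, so $\phi(iz)\le\phi(z)^i$. Hence $\delta\le z\sum_{i\ge0}\phi(z)^i$, which is the lower bound. Also $2\delta\,\phi(2\delta)\le\delta$, so $\phi(2i\delta)\le2^{-i}$. ∎

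**Availability and MDS codes:** The low-traffic formulas of [1] give, respectively,
$$\delta=1-\prod_{i=1}^t\frac{ri}{ri+1}\qquad\text{and}\qquad\delta=1-\frac kn.$$
In the first case $\delta\sim H_t/r$ whenever $H_t/r\to0$, where $H_t=\sum_{i\le t}1/i$.

**General high-rate codes:** The next bound is a form of the area theorem for erasure channels [10].

**Lemma 2.** *In a systematic linear $(n,k)$ code, the low-traffic shares of the $k$ objects sum to at most $n-k$.*

*Proof.* Order the columns of the generator matrix by their service times. Exactly $n-k$ columns lie in the span of earlier ones. A group finishes before an object's systematic server only if that server's column is one of them. ∎

## IV. Throughput and Download Time Under Queuing Regime

### A. Maximum Throughput

The *saturated system* is (1) with every $A_m=0$. We write $D^{\rm sat}_m$ for its departure times. They are subadditive because $F_{m,j}\le D_m$. By the subadditive ergodic theorem and (2), almost surely and in mean,
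$$\frac{D_m^{\rm sat}}m\to\frac{1-w}{\mu},\qquad\text{where}\quad w=\lim_{m\to\infty}\frac\mu m\sum_{l\le m}\mathbb E[V_l].\tag{5}$$
For exponential service, $w$ is the share of requests that the groups complete in saturation, by (3).

The maximum throughput is
$$\lambda^*=\frac{\mu}{1-w}.$$
This is the saturation rule of Baccelli and Foss [11], and here it is quick to check. If $\lambda>\lambda^*$, download times diverge because $D_m\ge D_m^{\rm sat}$. If $\lambda<\lambda^*$, choose $m$ with $\mathbb E[D_m^{\rm sat}]<m/\lambda$. Serving complete batches of $m$ requests one at a time gives a slower system, and that system is a stable GI/GI/1 queue.

**Definition 1.** Let $B,B'$ be independent standard Brownian motions. For real $N>1$, let
$$Z_N=\mathrm P\{1+B'(u)\ge B(u)\text{ for all }u\in[0,N]\mid B\},$$
and let $z_N=\inf\{z:\mathrm P\{Z_N\le z\}\ge N^{-1/2}\}$ be its $N^{-1/2}$-quantile. Define
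$$a=\limsup_{N\to\infty}\frac{\log(1/z_N)}{\log N},\qquad\alpha=\frac1{2a}.$$

**Theorem 1.** *We have $1/7<\alpha\le1/3$. Fix a continuous service time distribution with a finite exponential moment, and fix $\eta>0$. There is $\delta_0>0$ such that every FJ-FA system with low-traffic share $\delta\le\delta_0$ satisfies*
$$\delta^{\alpha+\eta}\le w\le\delta^{\alpha-\eta}.$$
*That is, $\lambda^*=\mu(1+\delta^{\alpha+o(1)})$, uniformly over families of recovery groups.*

**Corollary 1.** *Fix $\eta>0$ and a distribution as in Theorem 1, and let the redundancy $\sigma=(n-k)/k>0$ be small enough. Every systematic linear $(n,k)$ code has an object with $w\le\sigma^{\alpha-\eta}$. In a systematic MDS code, or a direct sum of $(r+1,r)$ parity check codes, every object has $w\ge\sigma^{\alpha+\eta}$.*

*Proof.* We may assume $\eta<\alpha$. By Lemma 2, some object has $\delta\le\sigma$. In the two named families, every object has $\delta=\sigma/(1+\sigma)$. Apply Theorem 1 with $\eta/2$, noting that an object with no recovery group has $w=0$. ∎

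**Remark 1.** Consider an MDS code with exponential servers. The systematic server alone sustains rate $\mu$. Waiting for any $k$ servers sustains $\mu(1+\sigma)$ [5]. Accepting whichever happens first sustains $\mu(1+\sigma^{\alpha+o(1)})$.

**Remark 2.** The intuition for Definition 1 is as follows. Over $N$ requests, the servers drift apart by about $\sqrt N$. When the systematic server has been slow on every time scale, almost all other servers lead it. The quantity $Z_N$ models the fraction that do not. By Lemma 1, a group can finish first once this fraction falls to about $\delta$. The resulting savings erase the leads when they add up to $\sqrt N$, that is, when their frequency is $N^{-1/2}$. The system should therefore settle where $z_N\approx\delta$, with $w\approx N^{-1/2}$.

### B. Download Time

**Theorem 2.** *Let service times be exponential, and let $\rho=\lambda/\mu$. For every $\eta>0$ there is $\delta_0>0$ such that, for every FJ-FA system with $\delta\le\delta_0$ and every $\rho\in(0,1]$,*
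$$\frac{\delta^{\eta}}{1-\rho+\delta^\alpha}\le\mu\,\mathbb E[T]\le\frac{\delta^{-\eta}}{1-\rho+\delta^\alpha}.\tag{6}$$
*In addition, for every $\delta$ and every $\rho\in(0,1)$,*
$$1-2\sqrt{\frac w{1-\rho}}\le(\mu-\lambda)\,\mathbb E[T]\le1.\tag{7}$$

Thus the groups begin to affect the mean download time when $1-\rho$ falls to $\delta^{\alpha+o(1)}$. In the Split-Merge model, this happens only when $1-\rho$ is of order $\delta$. Table I compares the results.

**Table I.** Availability codes with fixed $t$, locality $r\to\infty$ and exponential service.

| Quantity | Lower bound from [1] | Upper bound from [1] | Theorems 1 and 2 |
|---|---|---|---|
| Saturated share $w$ | $\Theta(1/r)$ | $t/(t+1)$ | $r^{-\alpha+o(1)}$ |
| $\mu\mathbb E[T]$ at $\lambda=\mu$ | $1/t$ | $\Theta(r)$ | $r^{\alpha+o(1)}$ |

The proofs are in Section VI and rest on the lemmas of the next section.

## V. The Systematic Server as a Random Wall

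From now on we choose the time unit so that $\operatorname{Var}S=1$. For exponential service this means $\mu=1$.

### A. Looking Backward from a Request

Fix a request $m$. For $1\le u\le m$, define the following sums over $l=m-u+1,\dots,m$:
$$X(u)=\sum_l(S_{l,0}-1/\mu),\qquad Y_j(u)=\sum_l(S_{l,j}-1/\mu),\qquad U(u)=\sum_lV_l.$$
The *wall* $X$ and the *walkers* $Y_j$ are independent random walks with the same law. We write $Y$ for a generic walker, and we extend the walks beyond $m$ by independent steps when needed.

**Lemma 3.** *In the saturated system, the following hold for any values of the service times.*

*(i) Every group contains a server $j$ with $Y_j(u)\ge X(u)-U(u)$ for all $u\le m$.*

*(ii) If $V_m>0$, some group contains no server $j$ that satisfies $Y_j(u)\ge X(u)$ for all $u\le m$.*

*Proof.* Iterating (1) gives $C_{m,j}=\min_{1\le u\le m}\{D_{m-u}+u/\mu+Y_j(u)\}$. By (2), $D_m=D_{m-u}+u/\mu+X(u)-U(u)$. Hence
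$$C_{m,j}-D_m=\min_{1\le u\le m}\{Y_j(u)-X(u)+U(u)\}.$$
Part (i) follows from $g(C_m)\ge D_m$. If $Y_j\ge X$ throughout, then $U(u)\ge V_m$ gives $C_{m,j}\ge D_m+V_m=C_{m,0}$. If every group contains such a server, then $V_m=0$. This proves (ii). ∎

We use the Komlós–Major–Tusnády theorem [12] in the following form, which also accounts for Brownian oscillation between integers. For $N\ge2$, a standard Brownian motion $B$ can be built from $X(1),\dots,X(N)$ and an independent auxiliary variable so that
$$\mathrm P\Big\{\sup_{0\le u\le N}|X(\lceil u\rceil)-B(u)|>x\Big\}\le c_1e^{-c_2x}\qquad\text{for }x\ge c_1\log N.\tag{8}$$

### B. Bounds on the Exponent

**Lemma 4.** $3/2\le a\le125/36<7/2$.

*Proof.* **Lower bound.** Let $G=\{B\ge-4\text{ on }[0,N]\}$. By reflection, $\mathrm P\{G\}\ge2N^{-1/2}$ for large $N$. The expectation $\mathbb E[Z_N;G]$ is the probability that $(B+4,B'+5)$ stays in the wedge $\{0\le x\le y\}$ until time $N$.

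The exit time of planar Brownian motion from a wedge of angle $\theta$ has a finite $p$th moment for $p<\pi/(2\theta)$ [13]. Here $\theta=\pi/4$, so $\mathbb E[Z_N;G]\le c_pN^{-p}$ for every $0<p<2$. Markov's inequality gives
$$\mathrm P\{G,\ Z_N>c_pN^{1/2-p}\}\le N^{-1/2}.$$
Hence $z_N\le c_pN^{1/2-p}$, and $a\ge3/2$.

**Upper bound.** Put $L=\log N$ and $N'=L^2N$. By scaling, $Z_N$ has the law of
$$Z'=\mathrm P\{B'\ge B-L\text{ on }[0,N']\mid B\}.$$
Let $\tau$ be an independent exponential time with mean $N'$. The concave majorant of $B$ on $[0,\tau]$ consists of linear faces, with lengths $\ell_i$ and increments $\sqrt{\ell_i}\,\xi_i$. By [14, Corollary 2], the pairs $(\ell_i,\xi_i)$ form a Poisson process with intensity $\ell^{-1}e^{-\ell/N'}d\ell\otimes\mathcal N(0,1)$. Set
$$\Delta=\sum_{\ell_i<1}\sqrt{\ell_i}\,\xi_i^+,\qquad\mathcal E=\sum_{\ell_i\ge1}(\xi_i^+)^2.$$
The exponential formula for Poisson processes gives $\mathbb E[e^\Delta]=O(1)$ and $\mathbb E[e^{\mathcal E/3}]=N^{(\sqrt3-1)/2+o(1)}$. Since $(\sqrt3-1)/2-8/9<-1/2$, the bounds
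$$\Delta\le L-1,\qquad\mathcal E\le8L/3\tag{9}$$
fail with probability $o(N^{-1/2})$.

Let $h(0)=0$. Let $h'$ equal the slope of the majorant on rising faces of length at least one, and zero elsewhere. Then $B\le h+\Delta$ on $[0,\tau]$, and $\int h'^2=\mathcal E$.

For fixed $h$, we combine the Cameron–Martin formula with Hölder's inequality, as in [15]. With exponents $5/2$ and $5/3$, this gives
$$\mathrm P\{B'\ge h-1\text{ on }[0,N']\}\ge\mathrm P\{B'\ge-1\text{ on }[0,N']\}^{5/2}\,e^{-5\mathcal E/6}.$$
So (9) and $\tau\ge N'$ imply $Z'\ge N^{-5/4-20/9-o(1)}=N^{-125/36-o(1)}$. The event $\{\tau\ge N'\}$ has probability $1/e$ and is independent of $Z'$. Therefore $\mathrm P\{Z'\le N^{-b}\}=o(N^{-1/2})$ for every $b>125/36$. ∎

### C. Walls That Are Hard to Stay Above Are Rare

The first few steps of a random walk are not Brownian, and they can reduce the survival probability by a polynomial factor. We will show that their effect is essentially no worse than multiplication by a uniform random variable. We first check that such a factor is harmless.

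**Lemma 5.** *If $b>a$, then $\mathbb E[\min\{1,N^{-b}/Z_N\}]\le N^{-1/2+o(1)}$.*

*Proof.* Put $L=\log N$ and $N'=1+L^2N$. Let $\tilde Z$ be the copy of $Z_N$ defined by the Brownian motion $(B(1+L^2u)-B(1))/L$. The variable $\Xi=\bar\Phi(B(1))$ is uniform and independent of $\tilde Z$. The expectation in the lemma therefore equals $\mathrm P\{\Xi\tilde Z\le N^{-b}\}$.

The event defining $Z_{N'}$ requires $B'(1)\ge B(1)-1$. If $B(1)\ge-L/3$ and $B'(1)\le L/3$, the gap $1+B'(1)-B(1)$ is at most $L$. Thus, on $\{B(1)\ge-L/3\}$,
$$Z_{N'}\le\bar\Phi(B(1)-1)\,\tilde Z+\bar\Phi(L/3).$$
Choose $\kappa<1$ with $\kappa b>a$. There is $c$ with $\bar\Phi(x-1)\le c\,\bar\Phi(x)^\kappa$ for all $x$. If also $\Xi\tilde Z\le N^{-b}$, then for large $N$,
$$Z_{N'}\le cN^{-\kappa b}+\bar\Phi(L/3)<z_{N'}.$$
Hence $\mathrm P\{\Xi\tilde Z\le N^{-b}\}\le(N')^{-1/2}+\bar\Phi(L/3)$. ∎

**Lemma 6.** *Let $\hat Z_N=\mathrm P\{Y(u)\ge X(u)\text{ for }1\le u\le N\mid X\}$. If $b>a$, then*
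$$\mathrm P\{\hat Z_N\le N^{-b}\}\le N^{-1/2+o(1)}.$$

*Proof.* Fix $\kappa\in(0,1)$. Put $L=\log N$, $h=L^{3/4}$, $\Gamma=L^{11/10}$ and $\psi(s)=\mathrm P\{S>s\}$. We keep the walker above the wall in three consecutive stages. Their conditional success probabilities given $X$ are $P_1,P_2,P_3$, so that $\hat Z_N\ge P_1P_2P_3$.

**Stage 1: opening a gap $h$.** By continuity, there are $s_0$ and $d>0$ with $\psi(s_0+d)>0$ and
$$q:=\mathbb E[\psi(S)^{-\kappa};S>s_0]=\frac{\psi(s_0)^{1-\kappa}}{1-\kappa}<1.$$
Call a step *short* if the wall's service time is at most $s_0$. The stage ends at the $\lceil h/d\rceil$th short step. We require the walker's service time to exceed $s_0+d$ at short steps, and to exceed the wall's at all other steps. The walker then stays above the wall and ends at least $h$ above it.

The runs of steps that end in a short step are i.i.d. Summing over the length of each run gives
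$$\mathbb E[P_1^{-\kappa}]\le\left(\frac{\psi(s_0+d)^{-\kappa}}{1-q}\right)^{\lceil h/d\rceil}=N^{o(1)}.\tag{10}$$

**Stage 2: widening the gap to $\Gamma$.** This stage has $u_0=\lceil L^{3/2}\rceil$ steps. Let $x(u)$ and $y(u)$ be the uncentered partial sums of the wall and the walker within it. We require
$$y(u)\ge x(u)-h\quad(u\le u_0),\qquad y(u_0)\ge x(u_0)-h+\Gamma.\tag{11}$$

The *cell* of $x$ is the sequence $(\lfloor x(u)/h\rfloor)_{u\le u_0}$. Let $p(x)$ be the probability of that cell. Call $x$ *regular* if $x(u_0)\le2u_0/\mu$ and $p(x)\ge e^{-\Gamma}$. Cells are nondecreasing sequences, so paths that meet the first condition occupy at most
$$(u_0+1)^{2u_0/(\mu h)}=N^{o(1)}$$
cells. It follows that $\mathbb E[1/p(x);x\text{ regular}]\le N^{o(1)}$. Together with Chernoff's bound, the same count shows that $x$ is regular except with negligible probability.

Now modify the walker. Independently at each step, with probability $\theta=L^{-1/3}$, replace its service time by the maximum of that time and a fresh copy. By Chernoff's bound, the total increase is at least $\Gamma$ except with probability $e^{-cL^{7/6}}$. If this happens and the unmodified path lies in the cell of $x$, then (11) holds. For regular $x$ and large $N$, the modified walker therefore satisfies (11) with probability at least $p(x)/2$.

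The likelihood ratio of one modified step is $1+\theta(1-2\psi(s))$. It has mean one and lies in $[1-\theta,1+\theta]$. Its moment of order $1/(1-\kappa)$ is thus $1+O(\theta^2)$. Hölder's inequality gives
$$p(x)/2\le P_2^\kappa\,e^{O(u_0\theta^2)}=P_2^\kappa N^{o(1)}.$$
Consequently,
$$\mathbb E[P_2^{-\kappa};x\text{ regular}]\le N^{o(1)}.\tag{12}$$

**Stage 3: the next $N$ steps.** We require the walker's increments to stay above the wall's increments minus $\Gamma$. Apply (8) to both, with error $\Gamma/3$. Outside an event of negligible probability, $P_3\ge Z_N-N^{-b}$. Here $Z_N$ is defined by the Brownian motion coupled to the wall in this stage.

By the strong Markov property, $P_1$, $x$ and $Z_N$ are independent. Up to negligible terms,
$$\begin{aligned}\mathrm P\{\hat Z_N\le N^{-b}\}&\le\mathrm P\{P_1P_2Z_N\le2N^{-b},\ x\text{ regular}\}\\&\overset{(a)}\le N^{o(1)}\,\mathbb E\big[\min\{1,N^{-b}/Z_N\}^\kappa\big]\overset{(b)}\le N^{-\kappa/2+o(1)}.\end{aligned}$$
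Step (a) is Markov's inequality given $Z_N$, using (10) and (12). Step (b) is Jensen's inequality and Lemma 5. Since $\kappa<1$ was arbitrary, the lemma follows. ∎

### D. Walls That Are Hard to Stay Above at Every Scale

For the opposite bound, we need walls that remain hard to stay above after savings have lowered them a little. Given integers $K$ and $M$, let $N=K+K^2+\dots+K^M$. Split $\{1,\dots,N\}$ into consecutive blocks $J_1,\dots,J_M$ with $|J_i|=K^i$. We say that a walker $Y$ *survives* if
$$Y(u)\ge X(u)-2K^{(i-1)/2}\qquad\text{for all }i\le M\text{ and }u\in J_i.$$

**Lemma 7.** *Let $0<b<a$. There is an integer $K\ge16$ such that, for all large $M$, there are events $G_1,\dots,G_M$ with the following properties.*

*(i) $G_i$ is determined by the steps of $X$ in $J_i$ and its own independent auxiliary variable, and $\mathrm P\{G_i\}=K^{-1/2}$.*

*(ii) With $G=\bigcap_iG_i$, we have $\mathrm P\{G,\ Y\text{ survives}\}\le K^{-M/2-bM}$.*

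*Proof.* Fix $b'\in(b,a)$. There are arbitrarily large $N_0$ for which $z=N_0^{-b'}$ satisfies $\mathrm P\{Z_{N_0}\le z\}\ge N_0^{-1/2}$. Put $L=\log N_0$ and $K=\lceil L^2N_0\rceil$. Take $N_0$ so large that $L\ge9$ and
$$N_0^{-1/2}-\bar\Phi(L/8)\ge K^{-1/2},\qquad\sum_{d\ge0}z^{-d-1}\bar\Phi(2^dL/4)\le z,\qquad3z<K^{-b}.\tag{13}$$

Apply (8) separately to the increments of $X$ and of $Y$ in each block. This gives independent Brownian motions $B_i,B_i'$ on $[0,K^i]$. All $2M$ coupling errors are at most $M^2$, except with probability $O(Me^{-c_2M^2})$. Let
$$W_i=\{B_i'\ge B_i-LK^{(i-1)/2}\text{ on }[0,K^i]\}.$$
By scaling, $\mathrm P\{W_i\mid B_i\}$ has the law of $Z_{K/L^2}$, and $Z_{K/L^2}\le Z_{N_0}$. By (13), the event
$$\big\{\mathrm P\{W_i\mid B_i\}\le z,\quad B_i(K^i)\ge-LK^{i/2}/8\big\}$$
has probability at least $K^{-1/2}$. Let $G_i$ be a subevent, determined by $B_i$, of probability exactly $K^{-1/2}$. This proves (i).

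Suppose that $G$ holds, that $Y$ survives, and that all coupling errors are at most $M^2$. Put $\xi_j=B_j'(K^j)/K^{j/2}$. For large $M$ and $i>\sqrt M$, the accumulated error $2M^3$ is at most $K^{(i-1)/2}$. Survival in block $i$ then gives
$$\inf_{[0,K^i]}(B_i'-B_i)\ge-K^{(i-1)/2}\Big(3+\sum_{j<i}(\xi_j+L/8)K^{-(i-1-j)/2}\Big).$$
If $\xi_j\le2^{i-1-j}L/4$ for all $j<i$, then, since $K\ge16$, the bracket is at most $3+L/2+L/6\le L$. In that case $W_i$ holds.

Let $\nu_j$ be the number of integers $d\ge0$ with $\xi_j>2^dL/4$. We have shown that at most $\sqrt M+\sum_j\nu_j$ of the events $W_i$ fail. Equivalently,
$$1\le z^{-\sqrt M}\prod_{j=1}^Mz^{\mathbf 1(W_j^c)-\nu_j}.$$
Given $B_1,\dots,B_M$, the factors of the product are independent. On $G$, the $j$th has conditional mean at most
$$\mathrm P\{W_j\mid B_j\}+z+\sum_{d\ge0}z^{-d-1}\bar\Phi(2^dL/4)\le3z.$$
Therefore
$$\mathrm P\{G,\ Y\text{ survives}\}\le K^{-M/2}z^{-\sqrt M}(3z)^M+O(Me^{-c_2M^2}).$$
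Since $3z<K^{-b}$, part (ii) holds for large $M$. ∎

## VI. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* The bounds on $\alpha$ follow from Lemma 4.

**Upper bound on $w$.** Fix $a<b<b'$. Put $N=\lfloor\delta^{-1/b'}\rfloor$ and $\epsilon=N^{-1/2}\log N$. Speed up the saturated system by multiplying each $S_{m,0}$ by $1-\epsilon$, and let $V_m'$ be the new savings. Monotonicity and (5) give
$$w\le\epsilon+\mu\sup_m\mathbb E[V_m'].\tag{14}$$

The new wall is $X'(u)=(1-\epsilon)X(u)-\epsilon u/\mu$. It lies below $X(u)$ because service times are positive. By Chernoff's bound, $|X(u)|\le\epsilon u/(2\mu)$ for all $u>N$, except with probability at most $\sum_{u>N}2e^{-c\epsilon^2u}$, which is negligible. The same holds for $Y$. When both bounds hold, $Y(u)\ge X'(u)$ for all $u>N$.

Mark server $j$ if $Y_j(u)\ge X'(u)$ for all $u\ge1$. Given $X$, the marks are independent with a common probability. By Lemma 6 and the previous paragraph, this probability is at least $N^{-b}/2$, except on a set of walls of probability at most $N^{-1/2+o(1)}$.

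By Lemma 3(ii), $V_m'>0$ requires a group with no marked server. Since $\delta\le N^{-b'}$, (4) gives, uniformly in $m$,
$$\mathrm P\{V_m'>0\}\le N^{-1/2+o(1)}+2^{-\lfloor N^{b'-b}/4\rfloor}.$$
As $V_m'\le S_{m,0}$, we also have
$$\mathbb E[V_m']\le(\log N)^2\,\mathrm P\{V_m'>0\}+\mathbb E[S;S>(\log N)^2],$$
and the last term is negligible. By (14), $w\le N^{-1/2+o(1)}=\delta^{1/(2b')-o(1)}$. Now let $b'\downarrow a$.

**Lower bound on $w$.** Fix $0<b<a$ and take $K$ from Lemma 7. Let $M$ be the least integer with $K^{-bM}\le\delta/2$. Look backward from a request $m\ge N=K+\dots+K^M$.

Given $X$ and the auxiliary variables, the walkers survive independently with a common probability. By (4) and Lemma 7(ii),
$$\mathrm P\{G,\text{ every group has a survivor}\}\le\frac{\mathrm P\{G,\ Y\text{ survives}\}}{\delta}\le\tfrac12K^{-M/2}.\tag{15}$$

Call block $i$ *heavy* if $\sum_{u\in J_i}V_{m-u+1}>K^{(i-1)/2}$. If no block is heavy, then $U(u)\le2K^{(i-1)/2}$ for all $i$ and $u\in J_i$. By Lemma 3(i), every group then has a survivor. Since $\mathrm P\{G\}=K^{-M/2}$, (15) implies
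$$\begin{aligned}\tfrac12K^{-M/2}&\le\sum_{i=1}^M\mathrm P\{G_1,\dots,G_{i-1},\text{ block }i\text{ is heavy}\}\\&\overset{(a)}=\sum_{i=1}^MK^{-(i-1)/2}\,\mathrm P\{\text{block }i\text{ is heavy}\}\\&\overset{(b)}\le\sum_{i=1}^MK^{-(i-1)}\sum_{u\in J_i}\mathbb E[V_{m-u+1}].\end{aligned}\tag{16}$$
Step (a) holds because blocks $1,\dots,i-1$ consist of *later* requests than block $i$, and a saving does not depend on later requests. Step (b) is Markov's inequality.

Average (16) over $m$ and use (5). The right side tends to $KMw/\mu$, so
$$w\ge\frac{\mu K^{-M/2}}{2KM}=\delta^{1/(2b)+o(1)}.$$
Letting $b\uparrow a$ completes the proof. ∎

*Proof of Theorem 2.* Here $\mu=1$ and $\lambda=\rho\le1$. By (1),
$$D_m\le\max\{A_m,D_{m-1}\}+f(S_{m,0},\dots,S_{m,n-1}).$$
This is the Split-Merge bound of [1]. The bounding M/G/1 queue has mean service time $1-\delta$, so it is stable, and its waiting time has all moments.

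The FJ-FA system is empty whenever this queue is. Restarting (1) at those times gives a stationary, regenerative version indexed by all integers. Let $Q_l=(D_{l-1}-A_l)^+$ and $I_l=A_{l+1}-A_l$. Then $\mathbb E[Q_l^2]<\infty$, the variable $Q_l$ is independent of $(S_{l,0},I_l)$, and
$$Q_{l+1}=(Q_l+S_{l,0}-V_l-I_l)^+.\tag{17}$$

**Lower bounds.** Start the system empty, and let $O_m=\sum_{l\le m}(A_l-D_{l-1})^+$ be its total idle time before $D_m$. Since $F_{m-1,j}\le D_{m-1}$,
$$\max\{A_m,F_{m-1,j}\}-O_m\ge F_{m-1,j}-O_{m-1}.$$
Induction in (1) now gives $F_{m,j}-O_m\ge F^{\rm sat}_{m,j}$. In particular, the busy time $D_m-O_m$ is at least $D_m^{\rm sat}$.

Let $\pi_i$ be the long-run fraction of time with $i$ requests present. By (5), $1-\pi_0\ge\rho(1-w)$. A nonempty system completes requests at rate at least one. Balancing the crossings between $i$ and $i+1$ therefore gives $\pi_{i+1}\le\rho\pi_i$. By Little's law,
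$$\rho\,\mathbb E[T]=\sum_{i\ge1}i\pi_i\ge\sum_{i\ge1}\big(1-\pi_0(1+\rho+\dots+\rho^{i-1})\big)^+.\tag{18}$$

The first term gives $\mathbb E[T]\ge1-w$. Bounding each power of $\rho$ by one gives $\mathbb E[T]\ge1/(2\pi_0)-1$. If $w\le1/2$, these two bounds imply
$$\mathbb E[T]\ge\frac1{6\pi_0}\ge\frac1{6(1-\rho+w)}.$$
With Theorem 1, this proves the lower bound in (6).

For $\rho<1$, put $x=w/(1-\rho)$, so that $\pi_0\le(1-\rho)(1+\rho x)$. Then (18) gives
$$\mathbb E[T]\ge\sum_{i\ge0}(\rho^i-x)^+\ge\sum_{i\ge0}\big(\rho^i-\sqrt{x\rho^i}\big)\ge\frac{1-2\sqrt x}{1-\rho}.$$
This is the lower bound in (7).

**Upper bounds.** Dropping the savings in (2) leaves an M/M/1 queue, so $\mathbb E[T]\le1/(1-\rho)$ for $\rho<1$. This completes (7).

Shortening the interarrival times while keeping $A_m$ fixed can only delay $D_m$. Hence $\mathbb E[T]$ is nondecreasing in $\rho$. For (6), it remains to prove that $\mathbb E[T]\le\delta^{-\alpha-o(1)}$ at $\rho=1$.

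Square (17) and take expectations. Since $\mathbb E[S_{l,0}-I_l]=0$ and $0\le V_l\le S_{l,0}$,
$$\mathbb E[Q_lV_l]\le\tfrac12\,\mathbb E[(S_{l,0}-V_l-I_l)^2]\le2.\tag{19}$$
We now show that a long queue produces savings, so that (19) limits its length.

Take $b,K,M,N$ as in the lower bound of Theorem 1, and look backward from request $m=N$. Put $\Lambda=\sqrt N\log N$. Let $\mathcal F$ be generated by the service times and interarrival times with indices $l\le0$. It determines $Q_1$. Let $\mathcal T$ be the event that
$$X(u)\ge-\Lambda\quad(1\le u\le N),\qquad\sum_{1\le i<l}(S_{i,0}-I_i)\ge-\Lambda\quad(1\le l\le N).$$
It is independent of $\mathcal F$ and fails with negligible probability. Define heavy blocks as before, but using $\tilde V_l=V_l\,\mathbf 1\{Q_l\ge Q_1/2\}$ in place of $V_l$.

Suppose that $Q_1\ge5\Lambda$, that $\mathcal T$ holds, and that no block is heavy. Then $\sum_{l=1}^N\tilde V_l\le\Lambda$. Induction on $l$ in (17) gives
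$$Q_l\ge Q_1-2\Lambda\ge\max\{3\Lambda,Q_1/2\}\quad\text{and}\quad\tilde V_l=V_l\qquad(1\le l\le N).$$
In particular, the system does not idle. For $1\le u\le N$, we thus have
$$D_N=D_{N-u}+u+X(u)-U(u),\qquad A_{N-u+1}\le D_{N-u}-3\Lambda.$$
Iterating (1) with $F_{l,j}\le C_{l,j}$ and $F_{N-u,j}\le D_{N-u}$ gives
$$C_{N,j}\le\max\Big\{D_{N-u}+u+Y_j(u),\ \max_{1\le v\le u}\big(A_{N-v+1}+v+Y_j(v)\big)\Big\}.$$
Subtracting $D_N$, and using $X\ge-\Lambda$ and $U\le\Lambda$, we obtain
$$C_{N,j}-D_N\le\max\Big\{Y_j(u)-X(u)+U(u),\ \max_{1\le v\le N}Y_j(v)-\Lambda\Big\}.$$
Every group has a server with $C_{N,j}\ge D_N$. So every group has a walker that either survives or reaches $\Lambda$ within $N$ steps.

A given walker reaches $\Lambda$ with negligible probability, and $1/\delta$ is at most polynomial in $N$. Allowing this alternative therefore adds only a negligible term to (15). The resulting event is independent of $\mathcal F$. Given $\mathcal F$, the heaviness of block $i$ is still independent of $G_1,\dots,G_{i-1}$. The argument for (16) now gives, on $\{Q_1\ge5\Lambda\}$ and for small $\delta$,
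$$\tfrac14K^{-M/2}\le\sum_{i=1}^MK^{-(i-1)}\sum_{u\in J_i}\mathbb E[\tilde V_{N-u+1}\mid\mathcal F].$$
Multiply by $Q_1\mathbf 1\{Q_1\ge5\Lambda\}$ and take expectations. Since $Q_1\tilde V_l\le2Q_lV_l$, (19) yields
$$\mathbb E[Q_1;Q_1\ge5\Lambda]\le16KM\,K^{M/2}.$$
Hence
$$\mathbb E[T]\le1+5\Lambda+16KM\,K^{M/2}=\delta^{-1/(2b)-o(1)}.$$
Letting $b\uparrow a$ completes the proof. ∎

## VII. Conclusions and Future Directions

We asked how much recovery groups contribute under load when they rarely finish first in an empty system. For one hot object and identical servers with continuous, light-tailed service times, a low-traffic share $\delta$ becomes a throughput gain $\delta^{\alpha+o(1)}$ with $1/7<\alpha\le1/3$. The exponent depends on neither the code nor the service time distribution. For exponential service, it also determines the load at which the groups begin to shorten downloads, and the order of the download time at $\lambda=\mu$.

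Several questions remain open. We do not know the value of $\alpha$. The $o(1)$ terms are not explicit, so the power laws give no numerical prediction for a particular short code. Theorem 2 does not cover the range $\mu<\lambda<\lambda^*$ or non-exponential service. Finally, the proofs use the fact that all servers have the same speed and serve only the hot object. It would be useful to know how much cold traffic the recovery servers can carry before the effect disappears.

## References

[1] M. F. Aktaş, S. Kadhe, E. Soljanin, and A. Sprintson, "Download time analysis for distributed storage codes with locality and availability," arXiv:1912.09765.

[2] S. Kadhe, E. Soljanin, and A. Sprintson, "Analyzing the download time of availability codes," in *Proc. IEEE ISIT*, 2015.

[3] M. F. Aktaş, E. Najm, and E. Soljanin, "Simplex queues for hot-data download," arXiv:1804.06489.

[4] G. Joshi, Y. Liu, and E. Soljanin, "Coding for fast content download," arXiv:1210.3012.

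[5] C. Gao, S. Iravani, and O. Perry, "Stability of fork-join systems with redundancy and heterogeneous servers," arXiv:2609.09237.

[6] M. Aktaş et al., "On the service capacity region of accessing erasure coded content," arXiv:1710.03376.

[7] H. Ly and E. Soljanin, "Maximal achievable service rates of codes and connections to combinatorial designs," arXiv:2506.16983.

[8] B. Mallein and P. Miłoś, "Brownian motion and random walk above quenched random wall," arXiv:1507.08578.

[9] B. Bollobás and A. Thomason, "Threshold functions," *Combinatorica*, vol. 7, 1987.

[10] A. Ashikhmin, G. Kramer, and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[11] F. Baccelli and S. Foss, "On the saturation rule for the stability of queues," *J. Appl. Probab.*, vol. 32, 1995.

[12] J. Komlós, P. Major, and G. Tusnády, "An approximation of partial sums of independent RV's, and the sample DF," I and II, *Z. Wahrsch. Verw. Gebiete*, vol. 32, 1975, and vol. 34, 1976.

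[13] F. Spitzer, "Some theorems concerning 2-dimensional Brownian motion," *Trans. Amer. Math. Soc.*, vol. 87, 1958.

[14] J. Pitman and G. Uribe Bravo, "The convex minorant of a Lévy process," *Ann. Probab.*, vol. 40, pp. 1636–1674, 2012.

[15] F. Aurzada and S. Dereich, "Universality of the asymptotics of the one-sided exit problem for integrated processes," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 49, 2013.
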